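# Minimax Tail-Risk Regret in Cooperative Stackelberg Bandits with Additive Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader and $n-1$ followers maximize a lower-tail utility of a reward in $[0,1]$. The reward is a sum of independent contributions, one per agent, and only the sum is observed. Let $M$ be the number of joint actions and $D$ the total number of individual actions. For CVaR at level $\tau\le1/2$, we prove that the minimax regret at every horizon $K\ge2$ is

$$\min\Big\{K,\ \sqrt{DK/\tau}+\frac{\sqrt{MK/\tau}}{\log K}\Big\},$$

up to powers of $\log(M/\tau)$. Thus the joint-action cost fades, but only like $1/\log K$, even with two agents. For large teams we find the rate up to constants. With a fixed number of actions per agent and $\log^3K\le n\le K^{c}$ for a small constant $c$, every risk-averse spectral utility with a bounded, nonconstant spectrum has minimax regret $\Theta\big(K(\log\log K/\log K)^{5/2}\big)$.

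## 1. Introduction

A team has far more joint actions than its members have individual actions. The usual remedy is to assume that the members' contributions add up. For expected reward this makes the problem linear, and regret depends on the sum of the action counts instead of their product.

A team that cares about rare failures needs to know whether this remedy still works. Anonymous (2026) introduced cooperative Stackelberg bandits with a conditional value-at-risk (CVaR) objective and obtained regret $\widetilde\Theta(\sqrt{ABK/\tau})$ for $A$ leader actions and $B$ follower actions. Their model places no structure on the rewards, and they list multiple followers as an extension. With many followers, the product of the action counts is exponential.

The question joins value factorization (Sunehag et al., 2018; Shen et al., 2023) with risk-sensitive bandits (Wang et al., 2023). We study it under strong factorization: each contribution depends on one agent's action, and the contributions are independent. Their laws are otherwise arbitrary. As in the original model, the agents observe only the team reward.

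CVaR does not factorize over agents, but exponential moments do. Our first algorithm approximates the shortfall by an exponential polynomial of degree about $\log K$ and estimates that polynomial jointly across actions. Only the approximation error is estimated action by action. A matching lower bound shows that this remaining cost is necessary. For two agents, $\tau\le1/2$ and $K\ge AB/\tau$, the minimax regret is

$$\sqrt{\frac{(A+B)K}{\tau}}+\frac1{\log K}\sqrt{\frac{ABK}{\tau}},$$

up to powers of $\log(AB/\tau)$. No factor depending on $K$ is hidden. The same formula holds for any number of agents, with the sum and the product of their action counts.

A large team cannot try every joint action even once. Our second algorithm handles this regime by reconstructing characteristic functions from a few well-chosen joint actions. Fix the number of actions per agent, and let $\log^3K\le n\le K^c$ for a small constant $c$. Then the minimax regret is

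$$\Theta\left(K\Big(\frac{\log\log K}{\log K}\Big)^{5/2}\right)$$

for every bounded, nonincreasing, nonconstant spectrum, with constants depending on the spectrum. The constant spectrum is the mean, whose regret is $\widetilde O(n\sqrt K)$.

## 2. Model

There are $n\ge2$ agents. Agent $i$ has actions $1,\dots,A_i$ with $A_i\ge2$, and agent 1 is the leader. Put

$$M=\prod_iA_i,\qquad D=\sum_iA_i,\qquad L=\log K,$$

where $K\ge2$ is the known horizon. In each round the leader acts, and the followers respond after seeing her action. Everyone then observes the joint action $a$ and one reward drawn from $\nu_a$. There is no other channel.

An instance is *additive* if

$$\nu_a=\mu_{1,a_1}*\cdots*\mu_{n,a_n},\qquad \operatorname{supp}\mu_{i,b}\subseteq[0,\ell_i],\qquad\sum_i\ell_i\le1 .$$

The laws $\mu_{i,b}$ and the ranges $\ell_i$ are unknown. Up to shifting contributions by constants, the range condition says only that every reward lies in $[0,1]$.

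Write $\nu(p)=\int p\,d\nu$ and $H_q(x)=(q-x)^+$. The shortfall formula of Rockafellar and Uryasev (2000) is

$$\mathrm{CVaR}_\tau(\nu)=\max_{q\in[0,1]}\{q-\nu(H_q)/\tau\},\tag{1}$$

and the lower $\tau$-quantile attains the maximum.

A *spectrum* is a bounded nonincreasing probability density $\phi$ on $[0,1]$ (Acerbi, 2002). Its utility is a mixture of CVaRs under a probability measure $w$ on $(0,1]$:

$$\rho(\nu)=\int_0^1\phi(u)F_\nu^{-1}(u)\,du=\int\mathrm{CVaR}_\tau(\nu)\,w(d\tau)=\int\!\!\int_0^1\Big(1-\frac{F_\nu(x)}\tau\Big)^+dx\,w(d\tau).\tag{2}$$

Let $C_\phi=\|\phi\|_\infty=\int\tau^{-1}w(d\tau)$. Then $\rho$ is $C_\phi$-Lipschitz in total variation (TV). The spectrum is nonconstant exactly when $w((0,1))>0$.

If $a$ is played $T_a$ times, the regret is $\sum_aT_a(\max_{a'}\rho(\nu_{a'})-\rho(\nu_a))$. Its minimax expectation over additive instances is $\mathrm{Reg}^\star_\phi(K)$, or $\mathrm{Reg}^\star_\tau(K)$ for CVaR. Our lower bounds also hold for a centralized randomized learner.

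Characteristic functions are written $\hat\nu(t)=\nu(e^{\mathrm itx})$. Constants $c,C>0$ are universal and may change between occurrences, and $c_\phi>0$ depends only on $\phi$. We use the DKW inequality (Massart, 1990): the empirical distribution function of $N$ samples has uniform error above $\epsilon$ with probability at most $2e^{-2N\epsilon^2}$.

## 3. Lower Bounds

The leader places a small oscillation in her density, which improves the lower tail. A follower either *passes* the oscillation, by contributing a multiple of its period, or *masks* it. One mask erases it, and then the two follower laws are almost indistinguishable.

Fix an integer $k\ge1$, an accuracy $\epsilon\le1/(k+1)$, and a large universal constant $C_0$. Set

$$\delta=\frac1{10\sqrt k},\qquad \epsilon'=\epsilon^{C_0},\qquad m=\Big\lceil\frac{\log(1/\epsilon')}{\log(k+1)}\Big\rceil,\qquad m'=\lceil\log(1/\epsilon')\rceil,\qquad R=240km.$$

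**Lemma 1 (concentrated mask)** *There is a symmetric law $\lambda$ on the integers in $[-3m,3m]$, with variance at most $7$, such that $\hat\lambda(\pi)=0$ and $|\hat\lambda(t\pm\pi)|\le\epsilon'$ for $|t|\le\delta$.*

The pass law $\lambda_e$ is $\lambda$ conditioned on being even, so $\hat\lambda_e(t)=\hat\lambda(t)+\hat\lambda(t+\pi)$. With $\operatorname{sinc}x=\sin x/x$ and $0\le\eta\le1/2$, define densities $g,f$ and a modulation $h$ by

$$g(y)\propto\operatorname{sinc}^4\Big(\frac{\delta y}8\Big)\operatorname{sinc}^{2m'}\Big(\frac{\delta y}{4m'}\Big),\qquad f=g*\lambda^{*k},\qquad h(y)=1+\eta\cos\pi(y-\theta).$$

The transform $\hat g$ vanishes outside $[-\delta,\delta]$, so $gh$ and $fh$ are also densities.

The leader draws a level $J\in\{0,1,2\}$ with probabilities $(v,p,1-v-p)$. A *plain* leader then draws $Y$ from $g$. A *modulating* leader uses $gh$ instead when $J=1$. In each case the law of $Y$ is conditioned on $[-R,R]$. Followers draw independent $Z_i\in[-R_i,R_i]$, where $\sum_iR_i\le R$. The reward is

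$$r=\frac J3+\frac16+\frac{Y+\sum_iZ_i}{12R}\in[0,1].\tag{3}$$

When $\sum_iZ_i$ has law $Z$, denote the reward law by $P_Z$ for a plain leader and $P_Z^h$ for a modulating leader.

For comparison, let $Q(f_0,f_1)$ be the law of (3) with $Y+\sum_iZ_i$ replaced by a single variable clipped to $[-2R,2R]$. This variable has density $f_1$ if $J=1$ and $f_0$ otherwise. Put $Q_0=Q(f,f)$ and $Q_1=Q(f,fh)$.

**Lemma 2 (masking)** *Let $Z,Z'$ be laws on $[-R,R]$.*

*(a) If $|\hat Z-\hat Z'|\le k\epsilon'$ on $[-\delta,\delta]$, then $\mathrm{TV}(P_Z,P_{Z'})\le\epsilon$.*

*(b) If $|\hat Z(t-\pi)|\le\epsilon'$ for $|t|\le\delta$, then $\mathrm{TV}(P^h_Z,P_Z)\le\epsilon$.*

*(c) The laws $P_0=P_{\lambda^{*k}}$ and $P_1=P^h_{\lambda_e^{*k}}$ are within $\epsilon$ of $Q_0$ and $Q_1$, respectively, in TV.*

**Lemma 3 (value of the oscillation)** *We have $\mathrm{KL}(Q_0\|Q_1)\le2p\eta^2$. For $\tau\le1/2$ and $(v,p,\theta)=(0,2\tau,0)$,*

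$$\mathrm{CVaR}_\tau(Q_1)-\mathrm{CVaR}_\tau(Q_0)\ge\frac{c\,\eta}{R\sqrt k}-\epsilon .$$

*For every nonconstant spectrum, some $(v,p,\theta)$ gives $\rho(Q_1)-\rho(Q_0)\ge c_\phi\eta^2/(R\sqrt k)-\epsilon$.*

Giving each agent one special action hides a good joint action among all $M$.

**Theorem 4 (CVaR lower bound)** *For $\tau\le1/2$,*

$$\mathrm{Reg}^\star_\tau(K)\ge c\min\Big\{K,\sqrt{\frac{DK}{n\tau}}\Big\}+c\,\frac{\min\{K,\sqrt{MK/\tau}\}}{n^{3/2}\log(nK/\tau)} .$$

In a large team one can also hide which followers matter. Define

$$\mathcal T(K,B)=K\,\frac{(\log(BL))^{3/2}\log L}{L^{5/2}}.$$

**Theorem 5 (large-team lower bound)** *Let $\phi$ be nonconstant and $K\ge K_0(\phi)$. If $n\ge L^3$ and every agent has $B$ actions, where $2\le B\le e^{\sqrt L}$, then $\mathrm{Reg}^\star_\phi(K)\ge c_\phi\,\mathcal T(K,B)$.*

## 4. Factorized Learning

### Long horizons

Fix $\tau\le1/2$ and put $d_l=16\cdot2^l(\lceil\log_2(1/\tau)\rceil+1)$. To retain the factor $\tau^{-1/2}$, an approximation of the shortfall must be much more accurate outside the tail than inside it.

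**Lemma 6 (one-sided approximation)** *For $q\in[0,1]$ and integers $l\ge0$, there is a polynomial $P_{l,q}$ in $2^x$, of degree at most $d_l$, such that for all $x\in[0,1]$,*

$$0\le P_{l,q}(x)\le1,\qquad|P_{l,q}(x)-H_q(x)|\le8\cdot2^{-l}\big(\mathbb I\{x<q\}+\tau\big).$$

**Lemma 7 (local linearity)** *Let $d\ge1$, and let $\vartheta\in\mathbb R^{Dd}$ list the numbers $\log\mu_{i,b}(2^{jx})$ for $1\le j\le d$. Let $p$ be a polynomial in $2^x$ of degree at most $d$, with $|p|\le1$ on $[0,1]$. From $p$, $a$ and a law $\bar\nu$ on $[0,1]$, one can compute $o_a\in\mathbb R$ and $v_a\in\mathbb R^{Dd}$ such that*

$$|\nu_a(p)-o_a-\langle v_a,\vartheta\rangle|\le C_1^d\epsilon^2$$

*whenever $\|F_{\bar\nu}-F_{\nu_a}\|_\infty\le\epsilon\le2^{-d-1}$. Here $C_1\ge4$ is universal.*

Set $P_{-1,q}=0$, and let $l^\star$ be the largest $l$ with $C_1^{d_l}\le K^{1/20}$. For a large enough constant $C$, put

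$$\Gamma=\frac{C\log(2/\tau)}{\sqrt\tau}\Big(\sqrt D+\frac{\sqrt M}L\Big).$$

We use the theorem of Kiefer and Wolfowitz (1960). For finitely many vectors $v_a\in\mathbb R^{d'}$, there is a probability vector $\beta$, called an *optimal design*, with the following property. The range of $V=\sum_s\beta_sv_sv_s^\top$ contains every $v_a$, and $v_a^\top V^+v_a\le d'$, where $V^+$ is the pseudoinverse.

**Algorithm 1: Factorized CVaR Elimination**

*Subroutine* Estimate$(\mathcal S,N)$. Each step uses fresh samples.

1. Play each $a\in\mathcal S$ for $\lceil N/M\rceil$ rounds, obtaining an empirical law $\bar\nu_a$. With $\epsilon=\sqrt{ML/N}$, let $q_a^\pm$ be its lower $(\tau\pm\epsilon)$-quantiles.
2. For each sign and each $0\le l\le l^\star$, set $p_a=P_{l,q_a^\pm}-P_{l-1,q_a^\pm}$. Compute $(o_a,v_a)$ from Lemma 7 with $d=d_l$, and an optimal design $\beta$ on $\mathcal S$. Play each $s$ for $\lceil2^{-l/2}N\beta_s\rceil$ rounds, and let $\bar p_s$ be the sample mean of $p_s$. Estimate $\nu_a(p_a)$ by
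$$o_a+\sum_{s:\beta_s>0}\beta_s\,v_a^\top V^+v_s\,(\bar p_s-o_s).\tag{4}$$
Summing over $l$ gives an estimate of $\nu_a(P_{l^\star,q_a^\pm})$.
3. For $q=\alpha q_a^-+(1-\alpha)q_a^+$ with $\alpha\in[0,1]$, write $H_q=\alpha P_{l^\star,q_a^-}+(1-\alpha)P_{l^\star,q_a^+}+E_q$. Play $a$ for $\lceil N/M\rceil$ rounds and estimate every $\nu_a(E_q)$ by its sample mean.
4. Insert the resulting estimates of $\nu_a(H_q)$ in (1), and return the maximum over $q\in[q_a^-,q_a^+]$.

*Main loop.* Start with all joint actions in $\mathcal S$. Put $N_j=4^{-j}K$, and let $j_0$ be the largest $j$ with $N_j\ge K^{1/3}$. For $j=j_0,\dots,0$, call Estimate$(\mathcal S,N_j)$ a total of $\lceil8\log(4^jM)\rceil$ times and take the median for each action. Discard actions whose median is more than $2\Gamma/\sqrt{N_j}$ below the largest. Stop after $K$ rounds, which happens by the end of phase $0$.

The algorithm is a deterministic function of the public history, so each agent can compute and play its own coordinate.

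**Lemma 8 (shared CVaR estimation)** *There is a universal $C_2$ such that the following holds for $K\ge(M/\tau)^{C_2}$ and $N\ge K^{1/3}$. The subroutine uses at most $CN$ rounds, all in $\mathcal S$. For each $a\in\mathcal S$, its error is at most $\Gamma/\sqrt N$ with probability at least $3/4$.*

**Theorem 9 (CVaR upper bound)** *For $\tau\le1/2$ and $K\ge(M/\tau)^{C_2}$, Algorithm 1 has expected regret at most*

$$C\log M\,\log(2/\tau)\left(\sqrt{\frac{DK}\tau}+\frac1{\log K}\sqrt{\frac{MK}\tau}\right).$$

### Large teams

Now suppose that $A_i\le B$, that $nB\le K^{1/1000}$, and that $K$ exceeds a universal constant. Set

$$k=\Big\lfloor\frac L{500\log(BL)}\Big\rfloor,\quad d=\Big\lfloor\frac L{20\log L}\Big\rfloor,\quad\omega=\frac{kd}{15},\quad W=\omega\sqrt k,\quad\eta=K^{-1/5},\quad\gamma=K^{-1/40}.$$

At a fixed frequency $j$, the array $a\mapsto\hat\nu_a(j)$ has rank one. It can be reconstructed from one entry that is not too small, called a *pivot*, and the entries that differ from it in one coordinate. The difficulty is to find a pivot.

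To *measure* $a$ means to play it for $\lceil\sqrt K\rceil$ rounds and record the empirical characteristic function $\psi_a$. The measurement is *accurate* if $|\psi_a-\hat\nu_a|\le\eta$ on $[-W,W]$. Write $a[i\to b]$ for $a$ with coordinate $i$ replaced by $b$.

The Fourier series of $|x|$ on $[-\pi,\pi]$ and the identity $2H_q(x)=q-|x|+|x-q|$ for $x\ge0$ give

$$\nu(H_q)=\frac q2+\frac2\pi\sum_{j\ge1\text{ odd}}\frac{\operatorname{Re}[(1-e^{-\mathrm ijq})\hat\nu(j)]}{j^2}.\tag{5}$$

**Algorithm 2: Pivot Search**

1. Measure $(1,\dots,1)[i\to b]$ for all $i,b$, and call the result $\psi_{i,b}$. A *candidate* for agent $i$ is a family $(\lambda_b)_b$ of laws on $[0,1/k]$ with $|\hat\lambda_b\psi_{i,b'}-\hat\lambda_{b'}\psi_{i,b}|\le2\eta$ on $[-1,1]$ for all $b,b'$.
2. For $u\in[0,\omega]$, maximize $|\hat\lambda_b(u)|$ over actions $b$ and candidates for agent $i$. Let $\sigma_i(u)$ be a maximizing action, or action 1 if there is no candidate. Call $\sigma(u)$ the *seed* at $u$.
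3. For each integer $1\le j\le W$, draw $\lceil K^{1/10}\rceil$ independent *trials*. A trial starts from $\sigma(j/\lceil j/\omega\rceil)$ and resamples each coordinate uniformly, independently with probability $1/(4W)$. Measure all trials.
4. If some trial $p$ for $j$ has $|\psi_p(j)|\ge\gamma$, take it as the pivot, measure every $p[i\to b]$, and set
$$z_{a,j}=\psi_p(j)\prod_i\frac{\psi_{p[i\to a_i]}(j)}{\psi_p(j)}.$$
Set $z_{a,j}=0$ if there is no pivot or if $j>W$.
5. Estimate $\rho(\nu_a)$ by using $z_{a,j}$ in (5), applying (1), and integrating against $w$. Commit to a joint action with the largest estimate.

No shared randomness is needed. The leader can draw the trials and announce them in binary through her actions, in fewer than $\sqrt K$ rounds.

Call agent $i$ *small* if $\ell_i\le1/k$. At most $k$ agents are not small.

**Lemma 10 (seeds)** *If the measurements in Step 1 are accurate, then for every small agent $i$, every $b$ and every $u\in[0,\omega]$,*

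$$|\hat\mu_{i,\sigma_i(u)}(u)|^2\ge|\hat\mu_{i,b}(u)|^2-L^{-10}\ell_i .$$

Let $X_i,X_i'$ be independent draws from $\mu_{i,a_i}$, and put $V_a(t)=\sum_i\mathbb E\min\{1,t^2(X_i-X_i')^2\}$. For $j\le W$, call $(a,j)$ *reachable* if $|\hat\nu_a(j)|\ge L^{-3}$ and either $j\le\omega$ or $4j^2V_a(j)\le W^2$.

**Lemma 11 (pivots)** *With probability at least $1-2/K$, every frequency in a reachable pair receives a pivot, and every frequency $j$ with a pivot satisfies $\max_a|z_{a,j}-\hat\nu_a(j)|\le K^{-1/10}$.*

**Lemma 12 (spread-out sums)** *For every $a$ and every integer $N\ge1$, we have $\sum_{j=1}^N|\hat\nu_a(j)|\le CN/\sqrt{V_a(N)}$.*

**Theorem 13 (large-team upper bound)** *If $A_i\le B$, $nB\le K^{1/1000}$ and $K$ exceeds a universal constant, then for every spectrum Algorithm 2 has expected regret at most $CC_\phi\,\mathcal T(K,B)$.*

Together, the four theorems give the main result.

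**Corollary 14 (minimax rates)**

*(a) Let $\tau\le1/2$, $\Lambda=\log(M/\tau)$ and $\mathcal R=\min\{K,\sqrt{DK/\tau}+\sqrt{MK/\tau}/\log K\}$. For all $K\ge2$,*

$$c\,\Lambda^{-5/2}\,\mathcal R\le\mathrm{Reg}^\star_\tau(K)\le C\Lambda^2\,\mathcal R.$$

*(b) Let $\phi$ be nonconstant and $K\ge K_0(\phi)$. Suppose that every agent has $B$ actions, $2\le B\le e^{\sqrt{\log K}}$, and $\log^3K\le n\le K^{1/1000}/B$. Then, with constants depending only on $\phi$,*

$$\mathrm{Reg}^\star_\phi(K)=\Theta\left(K\,\frac{(\log B+\log\log K)^{3/2}\,\log\log K}{(\log K)^{5/2}}\right).$$

**Relation to prior work.** Treating joint actions as unrelated arms gives $\widetilde O(\sqrt{MK/\tau})$ (Wang et al., 2023; Anonymous, 2026). Theorem 4 shows that this is optimal up to logarithms even on additive instances, and Theorem 9 shows that the logarithm in $K$ can be gained. The published guarantees we know that avoid $M$ make other assumptions. Ayyagari and Dukkipati (2021) observe every summand. Kao et al. (2022) optimize the mean, with each follower observing its own reward. Saux and Maillard (2023) assume that the risk itself is linear in the action.

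Several tools are borrowed. Li and Deshpande (2011) use exponential sums to optimize utilities of independent sums with known laws. Polynomial approximation and moment matching are standard for nonsmooth functionals (Cai and Low, 2011). Lemma 1 follows the dual-polynomial constructions of Špalek (2008) and Bun and Thaler (2015). Lemma 12 is a discrete version of the argument of Esseen (1968). Elimination with optimal designs is described by Lattimore and Szepesvári (2020, Chapter 22), and our confidence schedule follows Auer and Ortner (2010).

## 5. A Worked Illustration

Take two agents and $\tau=1/2$. Each contributes $X/8$. Under "mask", $X$ is Binomial$(4,1/2)$. Under "pass", it has the same law conditioned on being even. Table 1 is computed exactly.

Table 1: A two-agent instance. Distances are to the law in the first row.

| Joint action | Mean | $\mathrm{CVaR}_{1/2}$ | TV distance |
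|---|---|---|---|
| both mask | $1/2$ | $93/256$ | $0$ |
| one passes | $1/2$ | $94/256$ | $1/32$ |
| both pass | $1/2$ | $100/256$ | $1/2$ |

A joint change gains seven times as much as a unilateral one, and it is much easier to detect. With two agents, the construction of Section 3 makes the unilateral effect exponentially small in $m$, while the joint gain remains of order $\eta/m$.

## 6. Discussion

Additivity eventually replaces the product of the action counts by their sum, with no assumption on the shape of the contribution laws. Up to powers of $\Lambda$, the crossover occurs at $\log K\approx\sqrt{M/D}$. For equal action counts, this horizon is doubly exponential in the number of agents. Before it, the structure saves only logarithmic factors in the worst case.

These results are statistical. The algorithms are not claimed to be computationally efficient, and the constants and horizon thresholds are large. It remains open to remove the powers of $\Lambda$ in Corollary 14(a) and to find the long-horizon rate for smooth spectra.

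## Appendix A. Lower-Bound Proofs

### A.1. Proof of Lemma 1

Let $\mathcal X=\{\pm1,\pm2\}\cup\{3j:|j|\le m\}$ and $\alpha_x=\prod_{y\in\mathcal X\setminus\{x\}}(x-y)^{-1}$. These divided-difference weights annihilate polynomials of degree at most $2m+3$. Their signs alternate along $\mathcal X$, and so do the parities of the nodes. Hence the symmetric law $\lambda(x)\propto|\alpha_x|$ satisfies $\sum_x(-1)^x\lambda(x)x^j=0$ for $0\le j<2m$. By Taylor's theorem, for $|t|\le\delta$,

$$|\hat\lambda(t\pm\pi)|\le\frac{(3m|t|)^{2m}}{(2m)!}\le\Big(\frac{3e|t|}2\Big)^{2m}\le(k+1)^{-m}\le\epsilon'.$$

For $1\le|j|\le m$,

$$\frac{\lambda(3j)}{\lambda(0)}=\frac{m!^2}{(m+j)!\,(m-j)!}\cdot\frac4{(9j^2-1)(9j^2-4)}\le\frac1{10j^4}.$$

The variance is therefore at most $4+\frac{18}{10}\sum_{j\ge1}j^{-2}\le7$. ∎

### A.2. Proof of Lemma 2

The function $\operatorname{sinc}(\alpha y)$ is the characteristic function of the uniform law on $[-\alpha,\alpha]$. By Fourier inversion, $\hat g$ is nonnegative and supported on $[-\delta,\delta]$.

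The product defining $g$ is at least $1/2$ on $|y|\le1/\delta$. Thus its normalizing factor is at most $\delta$, which gives $g\le\delta$ and $\operatorname{Var}(g)\le Ck$. Since $\log(k+1)\le\sqrt k$, we have $R\ge12m'/\delta$. The second factor of $g$ is then at most $9^{-m'}$ for $|y|>R$, so

$$\int_{|y|>R}(1+|y|)g(y)\,dy\le C\sqrt k\,9^{-m'}\le\epsilon/100.\tag{6}$$

Here we used $k\le1/\epsilon$ and $\epsilon\le1/2$, and took $C_0$ large. For the same reasons, $2\sqrt R\,k\epsilon'\le\epsilon/100$.

Let $\zeta$ be a complex measure on $[-R,R]$ with norm at most 2, and suppose that $|\hat\zeta|\le k\epsilon'$ on $[-\delta,\delta]$. Use Cauchy–Schwarz and Plancherel on $[-2R,2R]$, and (6) outside. This gives

$$\|g*\zeta\|_1\le2\sqrt R\,k\epsilon'+2\int_{|y|>R}g\le\epsilon/10.\tag{7}$$

By (6), $P_Z$ is within $\epsilon/10$ of $Q(g*Z,g*Z)$, and $P_Z^h$ is within $\epsilon/10$ of $Q(g*Z,(gh)*Z)$. Part (a) follows from (7) with $\zeta=Z-Z'$.

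For (b), take $\zeta(dz)=e^{-\mathrm i\pi z}Z(dz)$ and use

$$((gh)*Z)(y)=(g*Z)(y)+\eta\operatorname{Re}\big[e^{\mathrm i\pi(y-\theta)}(g*\zeta)(y)\big].$$

For (c), let $Z=\lambda_e^{*k}$. This law lives on the even integers and $h$ has period 2, so $(gh)*Z=h\cdot(g*Z)$. Lemma 1 and telescoping give $|\hat Z-\hat\lambda^k|\le k\epsilon'$ on $[-\delta,\delta]$. Hence $\|g*Z-f\|_1\le\epsilon/10$, which proves the claim for $P_1$. The claim for $P_0$ is immediate. ∎

### A.3. Proof of Lemma 3

Data processing and $h\ge1/2$ give $\mathrm{KL}(Q_0\|Q_1)\le p\int f(1-h)^2/h\le2p\eta^2$.

The density $f$ is symmetric with variance at most $Ck$. Its transform is supported on $[-\delta,\delta]$. It is nonnegative there because $\hat\lambda(t)\ge1-7t^2/2>0$. Since $\hat f(t)\ge1-Ckt^2$,

$$\int\hat f\ge\int\hat f^{\,2}\ge c/\sqrt k.\tag{8}$$

Let $F$ be the distribution function of $f$, and put $G_\theta(y)=\int_{-\infty}^yf(x)\cos\pi(x-\theta)\,dx$. We have $G_\theta(\infty)=0$, so $|G_\theta(y)|\le\int_{|x|\ge|y|}f$. By (6),

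$$\int_{|y|>2R}G_\theta^2\le\int_{|y|>2R}|G_\theta|\le\epsilon.\tag{9}$$

The distribution functions of $Q_0$ and $Q_1$ agree outside $[1/3,2/3]$. At the point $1/2+y/(12R)$ with $|y|<2R$, they equal $v+pF(y)$ and $v+p(F(y)+\eta G_\theta(y))$.

*CVaR.* By (2) and $F(0)=1/2$, the gain is

$$\frac1{12R}\int_{-2R}^{2R}\big[(1-2F-2\eta G_0)^+-(1-2F)^+\big]\ge-\frac\eta{6R}\int_{-2R}^0G_0 .$$

The identity $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos tx)t^{-2}dt$ and (8) give

$$-\int_{-\infty}^0G_0=-\frac12\int|x|f(x)\cos\pi x\,dx=\frac1{2\pi}\int\frac{\hat f(t-\pi)}{t^2}\,dt\ge\frac c{\sqrt k}.$$

Now apply (9).

*General spectra.* Choose $p\in(0,1/2)$ with $w([p,1-p])>0$. Draw $v$ and $\theta$ independently and uniformly from $[0,1-p]$ and $[0,2]$. For fixed $y$, the variable $U=p(F+\eta G_\theta)$ lies in $[0,p]$ and has mean $pF$. By Jensen's inequality, every level $\tau$ contributes a nonnegative expected gain in (2).

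For $\tau\in[p,1-p]$ and $u\in[0,p]$, we have $\int_0^{1-p}(\tau-v-u)^+dv=(\tau-u)^2/2$. At these levels the expected gain in the integrand is therefore at least $\operatorname{Var}(U)/2$. Hence

$$\mathbb E[\rho(Q_1)-\rho(Q_0)]\ge\frac{w([p,1-p])\,p^2\eta^2}{24R}\ \mathbb E\int_{-2R}^{2R}G_\theta^2 .$$

By Plancherel and (8), $\int_{\mathbb R}G_\theta^2=\frac1{4\pi}\int\hat f(t-\pi)^2t^{-2}dt\ge c/\sqrt k$. Apply (9), and choose $(v,\theta)$ that does at least as well as the average. ∎

### A.4. Proof of Theorem 4

We first record a testing bound. Partition the joint actions into $M'\ge2$ classes. Suppose that for each class there is an additive instance whose laws are within $3\epsilon$ of $Q_1$ on that class and within $3\epsilon$ of $Q_0$ elsewhere. If $K\cdot\mathrm{KL}(Q_0\|Q_1)\le M'/32$ and $24K\epsilon\le1$, then

$$\mathrm{Reg}^\star_\phi(K)\ge\frac K4\big(\rho(Q_1)-\rho(Q_0)-6C_\phi\epsilon\big).\tag{10}$$

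To see this, give every action the law $Q_0$. Some class is played at most $K/M'$ times in expectation. Changing its law to $Q_1$ moves the law of the history by at most $1/8$ in TV, by the chain rule and Pinsker's inequality. Passing to the additive instance moves it by at most $3K\epsilon\le1/8$. In that instance the class is played at most $3K/4$ times in expectation, which proves (10).

*Second term.* Take $k=n-1$ and any joint action $a^\star$. The leader modulates under $a_1^\star$ and is plain otherwise. Follower $i$ uses $\lambda_e$ under $a_i^\star$ and $\lambda$ otherwise. Then $\nu_{a^\star}=P_1$.

For every $a$, the followers' total satisfies $|\hat Z-\hat\lambda^k|\le k\epsilon'$ on $[-\delta,\delta]$. If $a\ne a^\star$, then either the leader is plain or $\hat Z$ has a factor $\hat\lambda$. Lemmas 1 and 2 give $\mathrm{TV}(\nu_a,Q_0)\le3\epsilon$.

Use singleton classes, $\eta=\min\{1/2,\sqrt{M/(128\tau K)}\}$, and $\epsilon=(nK/\tau)^{-C}$ with $C$ large. Then $R\sqrt k=O(n^{3/2}\log(nK/\tau))$, and the terms in $\epsilon$ take at most half of the gain in Lemma 3. Inequality (10) gives the second term.

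*First term.* Choose an agent with $M'\ge D/n$ actions, and let the others contribute zero. The proof of (10) applies equally to $Q_0=\mathrm{Ber}(1-\tau)$ and $Q_1=\mathrm{Ber}(1-\tau+\tau\eta)$, with $\epsilon=0$. The CVaR gap is $\eta$ and the divergence is at most $4\tau\eta^2$. Take $\eta=\min\{1/2,\sqrt{M'/(128\tau K)}\}$. Averaging the two lower bounds proves the theorem. ∎

### A.5. Proof of Theorem 5

Take $\epsilon=K^{-2}$, $\eta=1/8$, and $(v,p,\theta)$ from the spectral part of Lemma 3. Then $R\sqrt k\le Ck^{3/2}L/\log(k+1)$.

*Case $B\ge L$.* Let $k=\lceil L/\log B\rceil\ge\sqrt L$. Use the construction of A.4 on the leader and $k$ followers, with the others contributing zero. There are $B^{k+1}\ge K$ classes, so (10) gives regret at least $c_\phi K/(R\sqrt k)\ge c_\phi\mathcal T(K,B)$.

*Case $B<L$.* Put

$$k=\lceil20L/\log L\rceil,\qquad N=\lceil k^{2.5}\rceil\le n-1,\qquad s=k^{-0.6}.$$

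The leader always modulates. Only $N$ followers contribute, and a hidden set $I$ contains $k$ of them. Let $U(a)$ be the set of these $N$ followers who do not play action 1.

A follower in $I$ draws from $\lambda_e$ if it belongs to $U(a)$, and from $\lambda$ otherwise. Followers outside $I$ draw zero. In addition, every follower in $U(a)$ adds an independent uniform sign times $s$. For large $K$, the range condition $3km+Ns\le R$ holds.

Let $P^{(j)}$ be the law of a draw from $P_0$ plus $j$ independent signs of size $s/(12R)$. Centered noise increases every shortfall, so $\rho(P^{(j)})\le\rho(P_0)$.

Call $a$ *revealing* if $I\subseteq U(a)$ and $|U(a)|\le k^{2.3}$. Suppose that $a$ is not revealing. Then either $\hat Z$ has a factor $\hat\lambda$, or for $|t|\le\delta$,

$$|\hat Z(t-\pi)|\le|\cos s(t-\pi)|^{k^{2.3}}\le e^{-k^{1.1}}\le\epsilon'.$$

In both cases Lemma 2 gives $\mathrm{TV}(\nu_a,P^{(|U(a)|)})\le2\epsilon$. In particular, $\rho(\nu_a)\le\rho(Q_0)+3C_\phi\epsilon$.

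If $U(a)=I$, the reward is a draw from $P_1$ plus centered noise of variance $ks^2/(12R)^2$. The density of $P_1$ is at most $48R\delta$, and this bounds the second derivative of $q\mapsto P_1(H_q)$. The noise therefore increases each shortfall by at most

$$\frac{\delta ks^2}{6R}\le\frac{k^{-0.2}}{R\sqrt k}.$$

By Lemmas 2(c) and 3, every nonrevealing action has gap at least $c_\phi/(R\sqrt k)$ once $K\ge K_0(\phi)$.

Finally, run any algorithm in the environment $a\mapsto P^{(|U(a)|)}$, which does not depend on $I$. For uniformly random $I$, each action played is revealing with probability at most $(k^{2.3}/N)^k\le k^{-k/5}\le K^{-2}$. Fix an $I$ for which a revealing action is played with probability at most $1/K$.

Couple this run with the run in the true instance until the first revealing action. With probability at least $1-1/K-2K\epsilon\ge1/2$, the true run plays none. Its expected regret is thus at least

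$$\frac{c_\phi K}{R\sqrt k}\ge c_\phi K\Big(\frac{\log L}L\Big)^{5/2}\ge c_\phi\mathcal T(K,B).\qquad∎$$

## Appendix B. Upper-Bound Proofs

### B.1. Proof of Lemma 6

Put $h=2^{-l}$, $s=8/h+1$ and $r=\lceil\log_2(1/\tau)\rceil+1\ge2$. Since $s$ is odd, the Chebyshev polynomial $T_s$ satisfies $|T_s(y)|=|\sin(s\arcsin y)|$ on $[-1,1]$. Let $\xi$ have the polynomial density

$$\kappa(u)\propto\Big(\frac{T_s(u/2)}{su/2}\Big)^{2r}\quad\text{on }[-2,2].$$

Its degree is $2r(s-1)=d_l$. The ratio has modulus at least $1/2$ for $|u|\le2/s$, and at most $2/(s|u|)$ on the whole interval. Hence $\kappa(u)\le\frac s4\big(\frac4{s|u|}\big)^{2r}$, and

$$\mathbb E(|\xi|-h)^+\le\frac s2\int_h^\infty u\Big(\frac4{su}\Big)^{2r}du\le h\,2^{1-2r}\le\tau h.$$

In particular, $\mathbb E|\xi|\le2h$.

Let $H(y)=H_q(\log_2(1+y^+))$. This function takes values in $[0,1]$, is 2-Lipschitz, and vanishes for $y\ge2^q-1$. For $y\in[0,1]$, define the polynomial

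$$P(y)=\int_{-1}^2H(u+h)\kappa(y-u)\,du=\mathbb E\big[H(y-\xi+h)\,\mathbb I\{-1\le y-\xi\le2\}\big].$$

It takes values in $[0,1]$, and $|P-H|\le2(h+\mathbb E|\xi|)+\Pr(|\xi|>1)\le8h$. For $y\ge2^q-1$, we have $P(y)\le2\mathbb E(\xi-h)^+\le2\tau h$. Set $P_{l,q}(x)=P(2^x-1)$. ∎

### B.2. Proof of Lemma 7

Write $p=\sum_{j=0}^d\alpha_j2^{jx}$. A polynomial bounded by 1 on $[1,2]$ has coefficients of modulus at most 2 in the Chebyshev basis of that interval. The Chebyshev recurrence then gives $\sum_j|\alpha_j|\le C^d$.

Let $m_j=\nu_a(2^{jx})$ and $\bar m_j=\bar\nu(2^{jx})$. Both are at least 1, and integration by parts gives $|m_j-\bar m_j|\le2^d\epsilon\le1/2$. Since $|u-\log(1+u)|\le u^2$ for $|u|\le1/2$,

$$\big|m_j-\bar m_j(1-\log\bar m_j)-\bar m_j\log m_j\big|\le4^d\epsilon^2.$$

Independence gives $\log m_j=\sum_i\vartheta_{i,a_i,j}$ for $j\ge1$. Take $o_a=\sum_j\alpha_j\bar m_j(1-\log\bar m_j)$ and $(v_a)_{i,b,j}=\alpha_j\bar m_j\mathbb I\{a_i=b\}$. ∎

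### B.3. Proof of Lemma 8

Choose $C_2$ large. Then $l^\star\ge0$ exists and $2^{-l^\star}\le C\log(2/\tau)/L$. Also $\epsilon\le K^{-1/7}$, so $4\epsilon M\le\tau$ and $\epsilon\le2^{-d_{l^\star}-1}$.

By DKW, all empirical distribution functions in Step 1 are within $\epsilon$ of the truth with probability at least $1-2M/K^2\ge19/20$. Condition on such data. The lower $\tau$-quantile of $\nu_a$ lies in $[q_a^-,q_a^+]$, and

$$\nu_a([0,q_a^+))\le2\tau,\qquad\nu_a((q_a^-,q_a^+))\le4\epsilon.$$

For $q=q_a^\pm$, Lemma 6 gives

$$\|P_{l,q}-H_q\|_{L^2(\nu_a)}\le C\sqrt\tau\,2^{-l},\qquad\|H_q\|_{L^2(\nu_a)}\le\sqrt{2\tau}.\tag{11}$$

Thus each level-$l$ function $p_a$ has variance at most $C\tau4^{-l}$ under $\nu_a$.

*Step 2.* The weights $\lambda_{as}=\beta_sv_a^\top V^+v_s$ satisfy

$$\sum_s\lambda_{as}v_s=v_a,\qquad\sum_s\frac{\lambda_{as}^2}{\beta_s}\le Dd_l,\qquad\sum_s|\lambda_{as}|\le\sqrt{Dd_l}.$$

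So the standard deviation of (4) is at most

$$C\sqrt{\frac{\tau4^{-l}Dd_l}{2^{-l/2}N}}\le C\,2^{-l/4}\sqrt{\frac{\tau D\log(2/\tau)}N},$$

which is summable in $l$. By Lemma 7, its bias is at most $(1+\sqrt{Dd_l})K^{1/20}ML/N$. We have $D\le M$, $d_l\le L$ and $\sqrt N\ge K^{1/6}$, so the biases sum to at most $\sqrt{\tau/N}$.

*Step 3.* The residual $E_q$ is a convex combination of the two functions $H_{q_a^\pm}-P_{l^\star,q_a^\pm}$, plus

$$\Delta_q=H_q-\alpha H_{q_a^-}-(1-\alpha)H_{q_a^+}.$$

By (11), the sample mean of each of the first two functions has expected error at most $C2^{-l^\star}\sqrt{\tau M/N}$.

The function $\Delta_q$ is 1-Lipschitz and vanishes outside $(q_a^-,q_a^+)$. If $\tilde\nu$ is the fresh empirical law, then

$$\mathbb E\sup_q|(\tilde\nu-\nu_a)(\Delta_q)|\le\int_{q_a^-}^{q_a^+}\mathbb E\big|(\tilde\nu-\nu_a)((x,q_a^+))\big|\,dx\le\sqrt{\frac{4\epsilon M}N}\le\sqrt{\frac\tau N}.$$

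Add these errors and divide by $\tau$. If the constant in $\Gamma$ is large enough, the conditional expected CVaR error is at most $\Gamma/(5\sqrt N)$. Markov's inequality bounds the total failure probability by $1/5+1/20=1/4$. The number of rounds is at most $2(N+M)+2\sum_{l\le l^\star}(2^{-l/2}N+M)\le CN$. ∎

### B.4. Proof of Theorem 9

Say that phase $j$ *succeeds* if all its medians have error at most $\Gamma/\sqrt{N_j}$. By Lemma 8, Hoeffding's inequality and a union bound, it fails with conditional probability at most $4^{-j}$.

Phase $j_0$ lasts at most $CK^{1/3}L\le C\sqrt K$ rounds. Its failure adds at most $4^{-j_0}K\le4K^{1/3}$ to the expected regret.

Let $j<j_0$, and suppose that all earlier phases succeeded. Then an optimal action has survived, and every survivor has gap at most $4\Gamma/\sqrt{N_{j+1}}=8\Gamma2^j/\sqrt K$. This gap bound holds for the rest of the run, since $\mathcal S$ only shrinks.

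Phase $j$ lasts at most $C4^{-j}K\log(4^jM)$ rounds. If it fails, charge all remaining rounds to it, which adds at most $4^{-j}K$ rounds in expectation. The expected regret is therefore at most

$$C\sqrt K+C\Gamma\sqrt K\sum_{j\ge0}2^{-j}\log(4^jM)\le C\Gamma\sqrt K\log M.\qquad∎$$

### B.5. Proof of Lemma 10

For large $K$ we have $k\ge1$, $2\le2\omega\le L^2$ and $4W\le L^3$. Fix a small agent and drop its index. Its true family is a candidate. The set of candidates is weakly compact, so the maximum in Step 2 is attained.

For any candidate, put $\Delta=\hat\lambda_b\hat\mu_{b'}-\hat\lambda_{b'}\hat\mu_b$. The other agents' total lies in $[0,1]$, so its transform has modulus at least $\cos1>1/2$ on $[-1,1]$. Accuracy and the candidate condition give $|\Delta|\le8\eta$ there.

The function $\Delta$ is the difference of the transforms of two laws on $[0,2/k]$. Its Taylor polynomial $P$ of degree $d-1$ satisfies

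$$|\Delta(t)-P(t)|\le\frac{2(2|t|/k)^d}{d!}\le2\Big(\frac{|t|}{e\omega}\Big)^d.$$

Chebyshev's extremal inequality gives $\max_{[-\omega,\omega]}|P|\le(2\omega)^d\max_{[-1,1]}|P|$, and $(2\omega)^d\le K^{1/10}$. Hence on $[-\omega,\omega]$,

$$|\Delta|\le\epsilon_0:=8K^{-1/10}+4(2/e)^d.$$

Evaluate all transforms at $u$. Take the maximizing candidate and action $\sigma$, and put $U=|\hat\lambda_\sigma|$. By maximality, $U\ge|\hat\lambda_b|$ and $U\ge|\hat\mu_b|$ for every $b$. Thus

$$U|\hat\mu_b|\le|\hat\lambda_b||\hat\mu_\sigma|+\epsilon_0\le U|\hat\mu_\sigma|+\epsilon_0,$$

which implies $|\hat\mu_b|^2-|\hat\mu_\sigma|^2\le2\epsilon_0$. This difference is also at most $1-|\hat\mu_\sigma|^2\le u^2\ell_i^2/2$. The geometric mean of the two bounds is $\sqrt{\epsilon_0}\,u\ell_i$, which is at most $L^{-10}\ell_i$ for large $K$. ∎

### B.6. Proof of Lemma 11

The error of an empirical characteristic function at $t$ is at most $|t|$ times the uniform error of the distribution function. By DKW, all measurements are accurate with probability at least $1-1/K$.

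*Finding pivots.* Condition on accurate data from Step 1. Fix a reachable pair $(a,j)$, and put $s=\lceil j/\omega\rceil$ and $\sigma=\sigma(j/s)$. For small agents define

$$e_i=\Big(1-\frac{|\hat\mu_{i,\sigma_i}(j)|^2}{|\hat\mu_{i,a_i}(j)|^2}\Big)^+.$$

We claim that $\sum_ie_i\le3k$. If $j\le\omega$, then Lemma 10 and $|\hat\mu_{i,a_i}(j)|\ge L^{-3}$ give $e_i\le L^{-4}\ell_i$.

Otherwise $s\le2j/\omega$, so $s^2V_a(j)\le k$ and $s^2\le4k$. We use $1-|\hat\mu(t)|^2=\mathbb E[1-\cos t(X-X')]$, together with $1-\cos sy\le s^2(1-\cos y)$ for integer $s$. By Lemma 10,

$$\sum_{i\text{ small}}e_i\le s^2\sum_{i\text{ small}}\big(1-|\hat\mu_{i,\sigma_i}(j/s)|^2\big)\le s^2\big(2V_a(j)+L^{-10}\big)\le3k.$$

Let $I$ consist of the agents that are not small and those with $e_i>1/2$. Then $|I|\le7k$. A trial $p$ agrees with $a$ on $I$ with probability at least $(4WB)^{-7k}\ge K^{-21/500}$. Independently, by Markov's inequality, the resampled agents outside $I$ have total range at most $1/(2W)$ with probability at least $1/2$.

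Suppose that both events occur. Each resampled agent outside $I$ has $|\hat\mu_{i,p_i}(j)|^2\ge1-j\ell_i$, so these factors have product at least $1/2$. For the other agents outside $I$, use $1-e_i\ge e^{-2e_i}$. We obtain

$$|\hat\nu_p(j)|^2\ge\tfrac12e^{-6k}|\hat\nu_a(j)|^2\ge4\gamma^2.$$

An accurate measurement of this trial passes the pivot test. The probability that none of the $\lceil K^{1/10}\rceil$ trials has this property is at most $\exp(-K^{1/20})$. One witness $a$ suffices for each frequency, so a union bound over $j\le W$ costs at most $1/K$.

*Reconstruction.* Let $p$ be a pivot for $j$, and assume that all measurements are accurate. Then $|\hat\nu_p(j)|\ge\gamma/2$. The ratios $\alpha_i=\hat\nu_{p[i\to a_i]}(j)/\hat\nu_p(j)$ are estimated to within $\beta=3\eta/\gamma^2$.

For every set $U$ of agents, $\hat\nu_p(j)\prod_{i\in U}\alpha_i$ is the transform of some joint action, so it has modulus at most 1. For the full set it equals $\hat\nu_a(j)$. Expanding the product shows that using the estimated ratios causes error at most $(1+\beta)^n-1\le2n\beta$. Replacing the leading factor by $\psi_p(j)$ causes relative error at most $2\eta/\gamma$. The total is at most $Cn\eta/\gamma^2\le K^{-1/10}$. ∎

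### B.7. Proof of Lemma 12

Write $V=V_a(N)$. The claim is trivial if $V<1$. Let $\Pi$ be the sum over $i$ of the laws of $|X_i-X_i'|$, so that $\int x\,d\Pi\le1$. Then $\kappa(dx)=\min\{1,N^2x^2\}\Pi(dx)/V$ is a probability measure on $(0,1]$. By Jensen's inequality,

$$|\hat\nu_a(j)|\le\exp\Big(-\frac12\int(1-\cos jx)\,d\Pi\Big)\le\int\exp\Big(-\frac{V(1-\cos jx)}{2\min\{1,N^2x^2\}}\Big)\kappa(dx).$$

Sum the last integrand over $1\le j\le N$. If $x\le1/N$, the sum is at most $\sum_{j\ge1}e^{-cVj^2/N^2}\le CN/\sqrt V$.

If $x>1/N$, group the points $jx$ by their nearest multiple of $2\pi$. There are at most $3Nx$ groups. Since $1-\cos y\ge c\operatorname{dist}(y,2\pi\mathbb Z)^2$, each group contributes at most $1+C/(x\sqrt V)$. The sum is then at most $3Nx+CN/\sqrt V$.

Integrate these bounds, using $\int x\,d\kappa\le1/V\le1/\sqrt V$. ∎

### B.8. Proof of Theorem 13

Steps 1–4 use at most $K^{3/4}$ rounds. Work on the event of Lemma 11 and fix any $a$. By (1), (2) and (5), its utility is estimated to within

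$$2C_\phi\sum_{j\ge1}\frac{|z_{a,j}-\hat\nu_a(j)|}{j^2}.$$

Frequencies with a pivot contribute at most $2K^{-1/10}$ to the sum. Frequencies above $W$ contribute at most $2/W$. Those with no pivot and $|\hat\nu_a(j)|<L^{-3}$ contribute at most $2L^{-3}$.

Every remaining frequency has $4j^2V_a(j)>W^2$. If there is one, let $j_1$ be the smallest. Since $V_a$ is nondecreasing, Lemma 12 on dyadic blocks gives

$$\sum_{j\ge j_1}\frac{|\hat\nu_a(j)|}{j^2}\le\sum_{l\ge0}\frac{C2^{l+1}j_1}{(2^lj_1)^2\sqrt{V_a(j_1)}}\le\frac C{j_1\sqrt{V_a(j_1)}}\le\frac CW.$$

So all utilities are estimated to within $CC_\phi/W$ simultaneously. The expected regret is at most $K^{3/4}+2+CC_\phi K/W$. Substituting $W=k^{3/2}d/15$ proves the theorem. ∎

### B.9. Proof of Corollary 14

Part (b) combines Theorems 5 and 13.

For the lower bound in (a), use Theorem 4 and $n\le\log_2M$. If $K\le M/\tau$, then $\log(nK/\tau)\le2\Lambda$, and the second term of that theorem is at least $cK\Lambda^{-5/2}$. If $K>M/\tau$, then $\log(nK/\tau)\le2L$, and its two terms sum to at least $c\Lambda^{-3/2}\mathcal R$.

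For the upper bound, regret never exceeds $K$, and Theorem 9 covers $K\ge(M/\tau)^{C_2}$. For smaller $K$, treat the joint actions as $M$ arms. Wang et al. (2023, Section 4) prove that their deterministic Bernstein-UCB algorithm has, with probability at least $1-\delta$, regret at most

$$4L'\sqrt{MK/\tau}+16ML'^2/\tau,\qquad L'=\log(MK/\delta).$$

Take $\delta=1/K$, and use $\min\{K,ML'^2/\tau\}\le L'\sqrt{MK/\tau}$. In this range both $L$ and $L'$ are $O(\Lambda)$. The expected regret is therefore at most $C\Lambda\sqrt{MK/\tau}\le C\Lambda^2\sqrt{MK/\tau}/L$. ∎
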